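# An Inductive Bias for One-Way Streets: Directed Minor-Free Distances in Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Travel costs are often asymmetric. A popular way to model them is to encode each state in $\mathbb R^m$ and compare the codes with a head that satisfies the triangle inequality by construction. Existing heads fit any $n$ states when $m=n$, and we ask how much smaller $m$ can be. We first show that Deep Norms, Wide Norms and Neural Metrics have distortion at least $(n-1)/m$ on the directed $n$-cycle, whatever their size and encoder. We then introduce the *portal layer*, which takes a minimum over routes and still guarantees the triangle inequality. Our main theorem says that one parameter-free network of portal layers fits every directed graph excluding a fixed minor, with relative error $\varepsilon$, in dimension $O(\varepsilon^{-1}\log^3 n\log R)$, where $R$ is the range of distances. The construction also yields polylogarithmic distance labels and a polylogarithmic multicut flow-cut gap for directed minor-free graphs.

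## 1 Introduction

Shortest path lengths in a directed graph satisfy the triangle inequality but need not be symmetric. The same holds for optimal goal-reaching costs in reinforcement learning. A model that obeys the inequality for every setting of its weights never has to learn it from data.

The standard design has two parts, an encoder $\phi$ into $\mathbb R^m$ and a head that turns two codes into a distance. Pitis et al. (2020) proposed heads that are functions of $\phi(y)-\phi(x)$: Deep Norms, Wide Norms and Neural Metrics. Later proposals include Poisson and Interval Quasimetric Embeddings (PQE and IQE; Wang and Isola, 2022a,b) and Metric Residual Networks (MRN; Liu et al., 2023). The known exact constructions use one coordinate per state, which amounts to storing the whole distance table. Pitis et al. left the asymptotic distortion of their heads as a question for future work. We will see that a single one-way loop already forces these heads to use a linear number of coordinates.

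Without the guarantee, far smaller codes are possible. Thorup (2004) gave every vertex of a planar digraph a label of polylogarithmic length from which distances can be approximated. His decoder is not a quasi-metric, and on arbitrary labels it can violate the triangle inequality badly.

Can a head be as compact as a distance label and still satisfy the triangle inequality on all inputs?

We show that it can, on a much larger class than planar graphs. Our contributions are (1) a nearly tight distortion bound for existing heads on the directed cycle, (2) a new architecture, Portal Metrics, (3) a theorem that one Portal Metric of polylogarithmic dimension fits all digraphs excluding a given minor, and (4) applications to distance labeling and directed multicut. To our knowledge, polylogarithmic labels for minor-free digraphs were not known even with an unconstrained decoder. The multicut application extends the planar quasipartitions of Kawarabayashi and Sidiropoulos (2021) to minor-free digraphs, an extension they posed as an open problem.

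## 2 Modeling Quasi-metrics

### 2.1 Preliminaries

A **quasi-metric** is a function $d$ with values in $[0,\infty]$ such that, for all $x,y,z$:

**Q1** (Identity). $d(x,x)=0$.

**Q2** (Triangle inequality). $d(x,z)\le d(x,y)+d(y,z)$.

A **head** of dimension $m$ is a finite-valued quasi-metric $\rho$ on all of $\mathbb R^m$. An encoder $\phi$ has **distortion** at most $D$ if, for some $c>0$, we have $c\,d(x,y)\le\rho(\phi(x),\phi(y))\le cD\,d(x,y)$ for all $x,y$.

A digraph $G$ has non-negative arc lengths $\ell$ and shortest path quasi-metric $d$. We write $d_X$ for distance in the induced subgraph $G[X]$, and $\bar d=\min(d,1)$. Components, neighbors, minors and tree decompositions refer to the underlying undirected graph. Logarithms are base 2, and $n\ge2$.

We use the standard **separator property**: given a tree decomposition of $G[X]$, some bag $B$ leaves $G[X\setminus B]$ with components of size at most $|X|/2$.

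### 2.2 The Distortion of Translation-Invariant Heads

The directed $n$-cycle has unit arcs $i\to i+1 \pmod n$.

**Theorem 1.** *Let $\rho(z,z')=g(z'-z)$ be a head of dimension $m$ with $g(tv)\le g(v)$ for $0\le t\le1$. Every encoder of the directed $n$-cycle into $\rho$ has distortion at least $(n-1)/m$. If $m\ge2$ and $m+1$ divides $n$, some asymmetric norm attains distortion at most $n/(m-1)$.*

*Proof.* The vectors $e_i=\phi(i+1)-\phi(i)$ sum to zero. By Carathéodory's theorem, $\sum_{i\in S}\mu_ie_i=0$ for some positive weights $\mu_i$ and a non-empty set $S$ of size at most $m+1$. Let $j\in S$ have the largest weight. Since $g$ is subadditive and $d(j+1,j)=n-1$,
$$c(n-1)\le g(-e_j)\le\sum_{i\in S\setminus\{j\}}g\big(\tfrac{\mu_i}{\mu_j}e_i\big)\le mcD.$$
The upper bound is proved in Appendix A. ∎

The hypothesis holds for Deep Norms, Wide Norms and Neural Metrics of any width and depth. It also holds for half-line PQEs and for the quasi-metric form of MRN, where $m$ counts the coordinates that are subtracted.

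IQE is not translation invariant. However, each of its components lies between $\max_j(z'_j-z_j)_+$, taken over that component's coordinates, and $m$ times this quantity. Its distortion is therefore at least $(n-1)/m^2$.

### 2.3 Portal Metrics

A shortest path either passes through a given set of vertices or avoids it. We would like a head to take the minimum of these two options, but a minimum of quasi-metrics can violate **Q2**. The following layer repairs this by adding a lower bound computed from the same data.

Fix an **inner** head $\sigma$ on $\mathbb R^p$, a **bypass** head $\tau$ on $\mathbb R^q$, and $k\ge1$. A code $x\in\mathbb R^{2k(p+1)+q}$ consists of:

- an **out-list** $(a_i,u_i)_{i\le k}$, with $a_i\in\mathbb R$ and $u_i\in\mathbb R^p$;
- an **in-list** $(b_i,v_i)_{i\le k}$ of the same form;
- a vector $z\in\mathbb R^q$.

Think of $a_i$ as the cost of reaching portal $u_i$, and of $b_i$ as the cost of arriving from portal $v_i$. For two codes $x,x'$, put
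$$
\begin{aligned}
L^{\rm out}(x,x')&=\max_j\min_i\big(a_i+\sigma(u_i,u'_j)-a'_j\big),\\
L^{\rm in}(x,x')&=\max_i\min_j\big(b'_j+\sigma(v_i,v'_j)-b_i\big),\\
U(x,x')&=\min_{i,j}\big(a_i+\sigma(u_i,v'_j)+b'_j\big),
\end{aligned}
$$
and $L=\max(0,L^{\rm out},L^{\rm in})$. The **portal layer** is
$$\mathrm{Portal}_k(\sigma,\tau)(x,x')=\max\Big(L(x,x'),\ \min\big(U(x,x'),\tau(z,z')\big)\Big).\tag{1}$$

The lists matter only through the functions
$$\mathrm{out}_x(w)=\min_i\big(a_i+\sigma(u_i,w)\big),\qquad \mathrm{in}_x(w)=\min_i\big(\sigma(w,v_i)+b_i\big).$$
Indeed, for lists of any length (Appendix A),
$$L^{\rm out}=\sup_w(\mathrm{out}_x-\mathrm{out}_{x'}),\quad L^{\rm in}=\sup_w(\mathrm{in}_{x'}-\mathrm{in}_x),\quad U=\inf_w(\mathrm{out}_x+\mathrm{in}_{x'}).\tag{2}$$
In particular, a short list can be padded by repeating an entry.

**Proposition 1.** *$\mathrm{Portal}_k(\sigma,\tau)$ is a head.*

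*Proof.* Call it $\rho$. By (2), $L$ is a quasi-metric, and
$$U(x,x'')\le U(x,x')+L(x',x''),\qquad U(x,x'')\le L(x,x')+U(x',x'').$$
**Q1** is immediate. For **Q2**, it remains to bound $\min(U(x,x''),\tau(z,z''))$ by $\rho(x,x')+\rho(x',x'')$. If $U$ attains the minimum in (1) for $(x,x')$, use the first displayed inequality. If it does so for $(x',x'')$, use the second. Otherwise, use **Q2** for $\tau$. ∎

A **Portal Metric** is a head built from the zero head $0$ on $\mathbb R^0$ and the head $\lambda(s,t)=\mathrm{relu}(t-s)$ on $\mathbb R$, using portal layers and maxima of heads on separate coordinates. It has no parameters and is positively homogeneous: $\rho(tx,tx')=t\rho(x,x')$ for $t>0$.

The simplest layer is
$$\mathrm{Portal}_1(0,\tau)=\max\big(0,\ a-a',\ b'-b,\ \min(a+b',\tau)\big).\tag{3}$$
With constant $a=R$ and $b=0$ it computes $\min(R,\tau)$, a concave activation of the kind used in Neural Metrics. The gain comes from letting $a$ and $b$ depend on the state.

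For example, give vertex $x\in\{0,\dots,n-1\}$ of the directed cycle the values $a=n-x$, $b=x$ and $z=(x,-nx)$, with $\tau=\max(\lambda,\lambda)$. Then (3) equals $y-x$ when $y\ge x$, and $n-x+y$ otherwise. So the cycle embeds exactly in dimension 4.

| | **Q2** on all codes | Planar digraphs | Minor-free digraphs |
|---|---|---|---|
| Deep Norm, Wide Norm, Neural Metric, MRN | ✓ | $\Omega(n)$ | $\Omega(n)$ |
| IQE | ✓ | $\Omega(\sqrt n)$ | $\Omega(\sqrt n)$ |
| Thorup's labels | ✗ | $O(\varepsilon^{-1}\log n\log(nR))$ | not covered |
| **Portal Metric** | ✓ | $O(\varepsilon^{-1}\log^2n\log R)$ | $O(\varepsilon^{-1}\log^3n\log R)$ |

**Table 1:** Worst-case number of coordinates per vertex at distortion $1+\varepsilon$, for distances between $1$ and $R\ge n$.

## 3 Modeling Graph Distances

We first work at a single scale, with additive error $\varepsilon\in(0,1)$. All digraphs have at most $n$ vertices. A head $\rho$ **fits** a set $X\subseteq V(G)$ if some encoder on $X$ satisfies
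$$\bar d(x,y)-\varepsilon\le\rho(\phi(x),\phi(y))\le d_X(x,y)\qquad(x,y\in X).$$
It fits $G$ if it fits $V(G)$. Every head fits sets of size at most one. A head that fits $X$ fits its subsets, and a head that fits the digraph $G[X]$ fits the set $X$.

Write $\tau^+=\max(\tau,\lambda,\lambda)$, which has two more coordinates than $\tau$. Suppose a set is partitioned into parts $W_1,W_2,\dots$, each fitted by $\tau$ with encoder $\phi_j$. Encode $x\in W_j$ as $(\phi_j(x),j,-j)$. Then
$$\tau^+\ge\bar d-\varepsilon\ \text{ on all pairs},\qquad \tau^+\le d_{W_j}\ \text{ on pairs in }W_j.\tag{4}$$

### 3.1 Routing Through Separators

Lists assigned to the vertices of $G$ **route through** a set $S$ if, for all $x,y$:

**R1.** $L(x,y)\le d(x,y)$.

**R2.** $U(x,y)\ge\bar d(x,y)-\varepsilon$.

**R3.** $U(x,y)\le d(x,s)+d(s,y)$ for every $s\in S$.

**Lemma 1** (Routing). *Suppose lists of length $k$ with inner head $\sigma$ route through $S$, and $\tau$ fits every component of $G[X\setminus S]$. Then $\mathrm{Portal}_k(\sigma,\tau^+)$ fits $X$.*

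*Proof.* Apply (4) to these components and the singletons of $X\cap S$. The lower bound follows from (4) and **R2**.

For the upper bound, assume $d_X(x,y)$ is finite. We have $L\le d_X$ by **R1**. If a shortest $x$–$y$ path in $G[X]$ meets $S$, then $U\le d_X$ by **R3**. Otherwise the path stays in one component, and $\tau^+\le d_X$. ∎

We now route through two kinds of large sets using short lists. A **chain** is a set, possibly empty, that can be listed as $c_1,\dots,c_N$ with $\sum_i d(c_i,c_{i+1})\le1$. Subsets of chains are chains.

**Lemma 2** (Chains). *For every chain, there are lists with inner head $\lambda$ and length $O(\varepsilon^{-1}\log n)$ that route through it.*

The delicate condition is **R1**, which allows no additive error. If each vertex independently kept a few approximately best portals, two very close vertices could receive very different lists.

We instead discount portal $c_i$ by a small multiple of $\nu(i)$, the number of times 2 divides $i$. The discount is the same for every vertex, so it cancels in $L$. The next lemma shows that it also makes all but a few portals exactly redundant.

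**Lemma 3** (Few records). *Let $\alpha$ be non-increasing on $\{1,\dots,N\}$, where $N\le n$ and $\alpha(1)-\alpha(N)\le A$, and let $\eta>0$. Call $i$ a record if $\alpha-\eta\nu$ is strictly smaller at $i$ than at every earlier index. Then there are at most $1+\log n+2A/\eta$ records. The same bound holds with the order of the indices reversed.*

The second kind of set is one that each outside vertex can enter at only a few places.

**Lemma 4** (Gateways). *Let $B\subseteq V(G)$ be non-empty, and suppose each component of $G-B$ has at most $h$ neighbors in $B$, where $h\ge 1$. Suppose an encoder $\psi$ satisfies $\bar d-\varepsilon\le\sigma(\psi(\cdot),\psi(\cdot))\le d$ on $B$. Then there are lists with inner head $\sigma$ and length $h$ that route through $B$.*

Portal layers can also glue together local models. Two partitions of $V(G)$ are **padded** if every ball $\{y:d(x,y)\le1\}$ lies within a part of one of them.

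**Lemma 5** (Gluing). *If $\tau$ fits every part of two padded partitions, then the maximum of two copies of $\mathrm{Portal}_1(0,\tau^+)$ fits $G$.*

Lemmas 2–5 are proved in Appendix A.

### 3.2 Fitting All Minor-Free Digraphs

Call a graph **$h$-embeddable with vortices** if it is a union $G_0\cup G_1\cup\dots\cup G_t$, with $t\le h$, as follows.

- $G_0$ is embedded in a surface of Euler genus at most $h$.
- The *vortices* $G_1,\dots,G_t$ are vertex-disjoint. They are associated with disjoint closed discs, which meet $G_0$ only in vertices on their boundaries.
- The vertices $x_1,\dots,x_r$ on the boundary of the $i$th disc, in cyclic order, are exactly those shared by $G_0$ and $G_i$. The graph $G_i$ has a path decomposition $B_1,\dots,B_r$ of width at most $h$ with $x_j\in B_j$.

A graph is **$h$-almost-embeddable** if it has this form after deleting at most $h$ vertices, called *apices*. The **torso** of a bag is the graph it induces, with its intersection with each adjacent bag completed to a clique.

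We use the **structure theorem** of Robertson and Seymour (2003). For every graph $H$ there is an $h$ such that every $H$-minor-free graph has a tree decomposition in which adjacent bags share at most $h$ vertices and all torsos are $h$-almost-embeddable.

**Lemma 6** (Chain decompositions). *Let $G$ be $h$-embeddable with vortices, with $h\ge1$ and arc lengths at most 1. Then $G$ has two padded partitions such that, for every part $W$, the graph $G[W]$ has a tree decomposition whose bags are unions of $c=(6h+3)(h+9)$ chains.*

The proof (Appendix A) grows Thorup's alternating layers outward from the vortices. We can now prove the main result.

**Theorem 2.** *For every graph $H$, all $n,R\ge2$ and every $\varepsilon\in(0,1)$, there is a Portal Metric $\rho$ of dimension*
$$O_H\big(\varepsilon^{-1}\log^3n\,\log R\big)$$
*with the following property. Every $H$-minor-free digraph with at most $n$ vertices and arc lengths in $\{0\}\cup[1,\infty)$ has an encoder $\phi$ such that, for all $x,y$,*
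$$(1-\varepsilon)\min(d(x,y),R)\le\rho(\phi(x),\phi(y))\le\min(d(x,y),R).$$
*For digraphs of bounded Euler genus, dimension $O(\varepsilon^{-1}\log^2n\log R)$ suffices.*

For a strongly connected digraph, taking $R$ at least the diameter gives distortion at most $1/(1-\varepsilon)$ on all pairs.

*Proof.* Let $k=O(\varepsilon^{-1}\log n)$ be the list length in Lemma 2, and put $J=\lfloor\log n\rfloor+1$.

**Step 1: one part.** Define $\tau_0=0$ and $\tau_{i+1}=\mathrm{Portal}_k(\lambda,\tau_i^+)$. Each layer adds $4k+2$ coordinates. Let $W$ be a part from Lemma 6. We claim that $\tau_{cj}$ fits every $X\subseteq W$ with $|X|<2^j$.

This is trivial for $j=0$. If $|X|<2^{j+1}$, the separator property gives $c$ chains whose removal from $X$ leaves components of size less than $2^j$. Restore these chains one at a time using Lemmas 1 and 2. This proves the claim, so $\tau_{cJ}$ fits $W$.

**Step 2: almost-embeddable digraphs.** Shortening all arcs longer than 1 to length 1 preserves $\bar d$ and does not increase $d$. We may therefore assume that lengths are at most 1.

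Delete the apices. Lemmas 5 and 6, with Step 1, give a head that fits what remains. Restore the apices as one-vertex chains with $h$ more layers, using empty chains if there are fewer than $h$ apices. The result is a single head $\sigma$ of dimension $p=O_h(\varepsilon^{-1}\log^2n)$ that fits every $h$-almost-embeddable digraph. This includes the bounded genus case.

**Step 3: minor-free digraphs.** Define $\rho_0=0$ and $\rho_{j+1}=\mathrm{Portal}_h(\sigma,\rho_j^+)$. We claim that $\rho_j$ fits every $H$-minor-free digraph with fewer than $2^j$ vertices. Again this is trivial for $j=0$.

Let $G$ be non-empty with fewer than $2^{j+1}$ vertices. Take the decomposition from the structure theorem, with no empty bags, and choose a bag $B$ by the separator property. By induction, $\rho_j$ fits every component of $G-B$. The neighbors of each component lie in the intersection of $B$ with one adjacent bag. They therefore number at most $h$ and form a clique in the torso.

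Build a digraph $T$ on $B$. For each ordered pair $(u,v)$ that is adjacent in the torso and has $d(u,v)<\infty$, add an arc of length $d(u,v)$. Successive visits to $B$ along a path of $G$ are adjacent in the torso, so distances in $T$ agree with $d$ on $B$.

The digraph $T$ is $h$-almost-embeddable, so $\sigma$ fits it. By Lemmas 4 and 1, $\rho_{j+1}$ fits $G$. Thus $\rho_J$, of dimension $J(2h(p+1)+2)=O_H(\varepsilon^{-1}\log^3n)$, fits every digraph under consideration.

**Step 4: all scales.** For each $\Delta\in\{1,2,4,\dots,2^{\lceil\log R\rceil}\}$, divide the arc lengths by $\Delta$, fit the resulting digraph, and multiply its encoder by $\Delta$. By homogeneity, the head's value lies between $\min(d,\Delta)-\varepsilon\Delta$ and $d$.

Take the maximum over scales, which is at most $d$. If $t=\min(d(x,y),R)$ is positive, then $t\ge1$, and the scale $\Delta\in[t,2t)$ contributes at least $(1-2\varepsilon)t$. Finally, cap the result at $R$ using (3), and replace $\varepsilon$ by $\varepsilon/2$. ∎

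### 3.3 Application: Distance and Reachability Labels

The encoder does not hide information in high-precision coordinates.

**Corollary 1.** *If $R$ and the arc lengths are integers, each coordinate in Theorem 2 needs only $O(\log(nR/\varepsilon))$ bits. In particular:*

1. *$H$-minor-free digraphs with integer lengths and finite distances below $R$ have $(1+\varepsilon)$-approximate distance labels of $\varepsilon^{-1}\mathrm{polylog}(nR/\varepsilon)$ bits.*
2. *All $H$-minor-free digraphs have reachability labels of $O_H(\log^4n)$ bits.*
3. *One partial order of size $2^{O_H(\log^4n)}$ contains, as an induced suborder, every $n$-element partial order whose cover graph is $H$-minor-free.*

### 3.4 Application: Directed Multicut

Short lists also make random rounding stable, because a random threshold rarely falls close to one of their entries.

**Theorem 3.** *For every $H$-minor-free digraph and every $\Delta>0$, there is a random set $F$ of arcs such that*

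1. *$\Pr[e\in F]\le O_H(\log^3n)\,\ell(e)/\Delta$ for every arc $e$;*
2. *whenever $y$ is reachable from $x$ in $G-F$, we have $d(x,y)\le\Delta$.*

*Consequently, for any arc capacities and source-sink pairs, the minimum directed multicut is at most $O_H(\log^3n)$ times the maximum total multicommodity flow.*

Reachability in $G-F$ is a Lipschitz quasipartition in the sense of Mémoli et al. (2018). In general digraphs the flow-cut gap can be polynomial in $n$ (Chuzhoy and Khanna, 2009). Corollary 1 and Theorem 3 are proved in Appendix A.

### 3.5 Computational Considerations

A portal layer makes $3k^2$ calls to its inner head, one call to its bypass head, and $O(k^2)$ further operations. By induction, a Portal Metric of dimension $m$ uses $O(m^2)$ additions, subtractions, maxima and minima. The head in Theorem 2 is therefore a ReLU network of size $\varepsilon^{-2}\mathrm{polylog}(nR)$, and it does not depend on the graph.

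For fixed $H$, the encoder can be computed in polynomial time from shortest paths and the algorithmic structure theorem (Demaine et al., 2005).

## 4 Discussion and Other Related Work

Asymmetry changes which heads are efficient. Undirected minor-free metrics embed with constant distortion into $\ell_\infty^{O(\log n)}$ (Krauthgamer et al., 2005). Theorem 1 rules out a directed analogue for every asymmetric norm, even one chosen after seeing the graph. The embeddings of Mémoli et al. (2018) and of Kawarabayashi and Sidiropoulos (2021) into directed $\ell_1$ control distortion, but by Theorem 1 they cannot also have low dimension.

The closest precursor of Theorem 2 is Thorup (2004), from whom we take alternating layers, separators made of directed paths, and portals on those paths. Abraham and Gavoille (2006) extended path separators to undirected minor-free graphs. For minor-free digraphs, ordinary vertex separators give labels with $O(\sqrt n)$ entries, as in Gavoille et al. (2004), and Le and Wulff-Nilsen (2024) obtained exact oracles of subquadratic size in the unweighted case. Gokhale et al. (2026) study low-dimensional reachability embeddings for graphs of small treewidth. The surface and vortex arguments in Lemma 6 follow Eppstein (2000) and Dujmović et al. (2017), with Thorup's forest in place of a breadth-first tree.

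The two terms of a portal layer also have familiar ancestors. The term $U$ is a hub-label query (Cohen et al., 2003), and $L$ is a landmark lower bound (Goldberg and Harrelson, 2005). Describing a point by a pair of in- and out-functions is the idea behind directed tight spans (Hirai and Koichi, 2012). Our additions are the combination (1), which can be nested without losing **Q2**, and a sparsification that preserves **R1** exactly.

These results concern representation. The encoder may be an arbitrary table of codes, and we make no claim that gradient descent will find it. Theorem 1 concerns relative error and does not exclude useful approximations with large additive error.

## 5 Conclusion

Norm-based heads need a linear number of coordinates for a one-way loop. Portal Metrics keep the architectural triangle inequality and need only polylogarithmically many coordinates on every minor-free family with polynomially bounded distances. It remains to determine whether the dependence on $R$ can be removed and how well these heads can be trained.

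## A Proofs

### Theorem 1 (upper bound)

On $\mathbb R^{m+1}$ modulo the all-ones vector, consider the asymmetric norm $g(w)=\sum_iw_i-(m+1)\min_iw_i$. Split the arcs of the cycle into $m+1$ equal consecutive blocks, and let each arc of block $i$ advance the code by the $i$th unit vector.

A path of $t<n$ arcs has displacement $w$, where $w_i$ counts its arcs in block $i$. If the path misses a block, then $g(w)=t$. Otherwise the rest of the cycle contains no whole block, so its count vector $w'\ne0$ has at most two nonzero entries. In that case
$$t\ge g(w)=g(-w')=(m+1)\max_iw'_i-\sum_iw'_i\ge m-1.$$
The distortion is thus at most $n/(m-1)$. ∎

### Identities (2)

By definition, $L^{\rm out}=\max_j(\mathrm{out}_x(u'_j)-a'_j)$. Since $\mathrm{out}_{x'}(u'_j)\le a'_j$, this is at most the supremum in (2). Conversely, if $j$ attains $\mathrm{out}_{x'}(w)$, then
$$\mathrm{out}_x(w)\le\mathrm{out}_x(u'_j)+\sigma(u'_j,w)\le L^{\rm out}+\mathrm{out}_{x'}(w).$$
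The argument for $L^{\rm in}$ is symmetric. The identity for $U$ follows from $\min_w(\sigma(u,w)+\sigma(w,v))=\sigma(u,v)$. ∎

### Lemma 3 (Few records)

Let $i<j$ be consecutive records. Put $\delta=(\alpha(i)-\alpha(j))/\eta\ge0$ and $t=\nu(i)-\nu(j)$. We claim that $1+t\le2\delta$.

This is clear if $t\le-1$, so suppose $t\ge0$. Comparing the record $j$ with $i$ gives $\delta>t$. Both indices are multiples of $2^{\nu(j)}$, so $j'=j-2^{\nu(j)}$ satisfies $i\le j'<j$ and $\nu(j')\ge\nu(j)+1$. Comparing $j$ with $j'$ gives
$$\alpha(j)<\alpha(j')-\eta\le\alpha(i)-\eta.$$
Hence also $\delta>1$, and the claim follows.

Sum $1\le2\delta+\nu(j)-\nu(i)$ over consecutive records. The number of records minus one is at most $2A/\eta+\log n$.

In the reversed version, $\alpha$ is non-decreasing and each index is compared with later indices. The same proof applies with $j<i$ and $j'=j+2^{\nu(j)}$. ∎

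### Lemma 2 (Chains)

For the empty chain, give every vertex the out-list $(1,0)$ and the in-list $(0,0)$.

Otherwise put $s_i=\sum_{l<i}d(c_l,c_{l+1})\in[0,1]$, and let $\eta$ be the largest power of two that is at most $\varepsilon/(2\log n)$. Start with full lists, in which $u_i=v_i=-2i$ and
$$a_x(i)=\bar d(x,c_i)-s_i-\eta\nu(i),\qquad b_x(i)=\bar d(c_i,x)+s_i-\eta\nu(i).$$
Note that $\lambda(u_i,u_j)=2(i-j)_+$.

Both $a_x(i)-a_y(i)$ and $b_y(i)-b_x(i)$ are at most $d(x,y)$, which gives **R1**. Next,
$$U(x,y)=\min_{i,j}\Big(\bar d(x,c_i)+s_j-s_i+\bar d(c_j,y)+2(i-j)_+-\eta\nu(i)-\eta\nu(j)\Big).$$
Taking $i=j$ gives **R3**. For $i\le j$, the term is at least $\bar d(x,y)-\varepsilon$, because $d(c_i,c_j)\le s_j-s_i$. For $i>j$, it is at least $1-\varepsilon$. This gives **R2**.

It remains to shorten the lists. If $i'<i$ and $a_x(i')\le a_x(i)$, then entry $i$ can be deleted without changing $\mathrm{out}_x$, since $\lambda(u_{i'},u_i)=0$. So only the records of $a_x$ are needed. The sequence $\bar d(x,c_i)-s_i$ is non-increasing and drops by at most 2. By Lemma 3, there are at most $1+\log n+4/\eta=O(\varepsilon^{-1}\log n)$ records.

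Similarly, $\mathrm{in}_x$ needs only the records of $b_x$ read from the right. The sequence $\bar d(c_i,x)+s_i$ is non-decreasing and rises by at most 2, so the same bound applies. By (2), these deletions leave $L$ and $U$ unchanged. ∎

### Lemma 4 (Gateways)

Let $M$ be the least positive integer that bounds all values of $\sigma$ on $\psi(B)$, and put $\hat d=\min(d,M)$. We suppress $\psi$ from the notation. Then $\sigma\le\hat d$ on $B$.

For $x\in B$, let $S(x)=\{x\}$. For $x\notin B$, let $S(x)$ be the set of neighbors of its component. If that set is empty, use one fixed vertex of $B$ instead. On any $x$–$y$ walk that meets $B$, the first vertex in $B$ belongs to $S(x)$ and the last belongs to $S(y)$.

Give $x$ the out-list $(\hat d(x,u),u)$ and the in-list $(\hat d(u,x),u)$, for $u\in S(x)$. Condition **R2** follows from the triangle inequality for $\bar d$. For **R3**, use the first and last vertices in $B$ on a shortest walk through $s$.

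For **R1**, assume $d(x,y)<\infty$ and fix $u'\in S(y)$. We need $u\in S(x)$ with
$$\hat d(x,u)+\sigma(u,u')\le d(x,y)+\hat d(y,u').$$
If $x$ and $y$ lie in the same component of $G-B$, take $u=u'$. Otherwise, let $u$ be the first vertex in $B$ on a shortest $x$–$y$ path. Then the left side is at most $d(x,u)+d(u,y)+\hat d(y,u')$, as required. Thus $L^{\rm out}\le d$. The symmetric argument, using the last vertex in $B$, gives $L^{\rm in}\le d$. ∎

### Lemma 5 (Gluing)

Fix one of the partitions. Let $W(x)$ be the part containing $x$, and put
$$a(x)=\min\big(1,\ d(x,V(G)\setminus W(x))\big).\tag{5}$$
Use (3) with this $a$, with $b=0$, and with the bypass encoder from (4).

We have $a(x)-a(y)\le d(x,y)$. Within a part this is the triangle inequality, and across parts it holds because $a(x)\le d(x,y)$.

We also have $\min(a(x),\tau^+)\le d(x,y)$. Indeed, if $d(x,y)<a(x)$, then a shortest $x$–$y$ path stays in $W(x)$, and (4) applies. Each of the two heads is therefore at most $d$.

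For every $x$, one of the partitions has $a(x)=1$. Its head is at least $\min(1,\tau^+)\ge\bar d(x,y)-\varepsilon$ for every $y$. ∎

### Lemma 6 (Chain decompositions)

We begin with a standard fact, which we prove because it is usually stated for breadth-first trees. A *root path* is the path from a vertex of a rooted tree to the root.

**Claim.** *A connected graph of Euler genus $g$, with any rooted spanning tree, has a tree decomposition whose bags are unions of at most $2g+3$ root paths.*

*Proof of the claim.* Take a cellular embedding of Euler genus $g$. Add edges, allowing loops and parallel edges, until every face has at most three corners. The duals of the non-tree edges form a connected graph on the faces. Choose a spanning tree $T^*$ of that graph. By Euler's formula, exactly $g$ edges belong to neither tree. Call them *leftover*.

Let the bag of a face consist of the root paths of its corners and of the endpoints of all leftover edges. Every edge lies in a bag. It remains to show that the faces whose bags contain a given vertex $v$ are connected in $T^*$.

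Let $S$ be the subtree of descendants of $v$, including $v$. If $v$ is the root, or a leftover edge has an endpoint in $S$, then $v$ is in every bag. Otherwise, the relevant faces are exactly those with a corner in $S$. The boundary of a thin disc around $S$ visits exactly these faces. It crosses the parent edge of $v$ once, and every other edge it crosses is dual to an edge of $T^*$. Omitting that one crossing leaves a walk in $T^*$ through exactly these faces. This proves the claim.

**Reduction.** Let $Z$ be the set of vortex vertices. Each component of $G$ that misses $Z$ can be treated on its own, as an embedded graph with a one-vertex vortex, and the resulting partitions can be combined. So assume that every component meets $Z$.

**Layers.** Put $Y_0=Z$, and write $Y_{<i}$ for the union of the layers before $Y_i$. For $i\ge1$, let $Y_i$ consist of the vertices $v\notin Y_{<i}$ with
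$$d(Y_{<i},v)\le1\ \text{ if $i$ is odd},\qquad d(v,Y_{<i})\le1\ \text{ if $i$ is even}.$$
Since arc lengths are at most 1, the layers exhaust $V(G)$.

If $d(x,y)\le1$, then once either vertex has been placed, the other is placed within two more steps. So every ball $\{y:d(x,y)\le1\}$ lies in five consecutive layers. Group the layers into blocks of eight in two ways, offset from each other by four. Any five consecutive layers lie in a block of one grouping, so the two partitions are padded.

**A spanning forest.** Attach $Y_i$ to $Y_{<i}$ by a shortest path forest, directed outward for odd $i$ and inward for even $i$. Together these form a spanning forest rooted at $Z$.

Each root path contains exactly one vertex of $Z$. Within any other layer, its vertices form a directed path of length at most 1, and hence a chain. Every forest edge has an endpoint outside $Z$, so it belongs to $G_0$.

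**The decomposition.** Add to $G_0$ the edges $x_jx_{j+1}$ along each disc boundary. Add also one new vertex $o$ adjacent to all boundary vertices. Placing a star in each disc and merging the centers through handles shows that the resulting graph has Euler genus at most $3h$.

The forest edges and the edges at $o$ form a spanning tree of this graph, rooted at $o$. The claim gives a tree decomposition whose bags are unions of at most $6h+3$ root paths. Each such path contains at most one boundary vertex.

Delete $o$ from the bags, and add the vortex bag $B_j$ wherever $x_j$ occurs. All vertices and edges of $G$ are now covered. A vortex vertex belongs to $B_j$ for an interval of indices $j$. The corresponding $x_j$ form a path in the augmented graph, so the bags containing that vertex are connected. We have a tree decomposition of $G$.

Finally, intersect its bags with a block $W$ of eight layers. Each root path contributes at most eight chains, together with at most $h+1$ single vertices from a vortex bag. This gives at most $(6h+3)(h+9)$ chains per bag. ∎

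### Corollary 1

At scale $\Delta$, each coordinate is an integer combination of $1$, $1/\Delta$ and $\eta$, and has absolute value $O(n)$. This includes $M$ in Lemma 4, since a portal layer is bounded by $\max(L,U)$. Both $\Delta$ and $1/\eta$ are powers of two. After multiplication by $\Delta$, every coordinate is therefore an integer multiple of $\eta$ of absolute value $O(nR)$. This gives the bit bound.

For distance labels, apply Theorem 2 with cap $4R$ and error $\varepsilon/2$, and divide the output by $1-\varepsilon/2$. Unreachable pairs are exactly those for which the head's value is at least $2R$.

For reachability, set all lengths to zero and take $R=2$ and $\varepsilon=1/2$. Then $x$ reaches $y$ exactly when $\rho(\phi(x),\phi(y))=0$.

By **Q1** and **Q2**, the relation $\rho=0$ is a preorder on the set of all possible labels. Identifying mutually related labels gives the universal partial order. ∎

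### Theorem 3

We construct $F$ with $\Pr[e\in F]\le O_H(\log^3n)\,\ell(e)$ such that the endpoints of every surviving path are at distance at most 10. Rescaling then gives the statement. Unless specified otherwise, each threshold $r$ is drawn independently and uniformly from $[0,1)$.

**One chain.** For a non-empty chain, with $s_i$ as in the proof of Lemma 2, put
$$a_x(i)=\min(d(x,c_i),4)-s_i-\frac{\nu(i)}{\log n},\qquad q_x(r)=\min\{i:a_x(i)\le r\},$$
where $\min\emptyset=\infty$. By Lemma 3 with $A=5$, the sequence $a_x$ has $O(\log n)$ records.

Cut the arc $e=(x,y)$ if $q_x(r)>q_y(r)$. Since $a_x\le a_y+\ell(e)$, we have $q_x(r+\ell(e))\le q_y(r)$. So $e$ is cut only if a record value of $a_x$ lies in $(r,r+\ell(e)]$. This has probability $O(\log n)\,\ell(e)$.

If $x$ still reaches $c_i$, then $q=q_x(r)\le q_{c_i}(r)\le i$. From $a_x(q)\le r$ we get $d(x,c_q)\le3$, and so $d(x,c_i)\le4$. Apply the same procedure with all directions reversed. Then every surviving path that meets the chain has endpoints at distance at most 8.

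**Almost-embeddable digraphs.** Cut all arcs longer than 1, and apply the chain procedure to each apex. Apply Lemma 6 to the digraph without the apices and the long arcs. In the rest of this step, measure distances in that digraph, which can only overestimate them.

For each partition, with $a$ as in (5), cut $e=(x,y)$ if $a(x)>r$ and either $y\notin W(x)$ or $a(y)\le r$. This has probability at most $\ell(e)$. A surviving path that avoids the apices and starts at $x$ now stays in $W(x)$, for the partition in which $a(x)=1$.

Split each part recursively by the separator property. At each set $X$ in the recursion, apply the chain procedure for the $c$ separating chains to the arcs of $G[X]$. Each arc takes part in $O_h(\log n)$ such procedures. Every path in the part meets the separator of the last set in the recursion that contains it.

Thus arcs are cut with probability at most $\beta\ell(e)$, where $\beta=O_h(\log^2n)$, and surviving paths have endpoints at distance at most 8.

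**Minor-free digraphs.** Take $B$ and $T$ from Step 3 of Theorem 2. Draw a cut $F'$ for $T$ as above. Cut each arc of $G[B]$ whose counterpart in $T$ lies in $F'$.

For each component $K$ of $G-B$, make the following cuts among the arcs $(x,y)$ with an endpoint in $K$.

- For each ordered pair $(u,v)\in F'$ of neighbors of $K$, draw $r$ uniformly from $[0,d(u,v))$, and cut the arcs with $d(u,x)\le r<d(u,y)$. This interval is non-empty because $F'$ contains no arc of length zero. The cut destroys all $u$–$v$ paths whose non-empty interior lies in $K$. It includes an arc $e$ with probability at most $\beta d(u,v)\cdot\ell(e)/d(u,v)=\beta\ell(e)$.
- For each neighbor $u$ of $K$, cut the arcs with $d(u,x)\le r<d(u,y)$ and those with $d(y,u)\le r<d(x,u)$. This includes $e$ with probability at most $2\ell(e)$.

In total, each arc is cut with probability at most $(h^2\beta+2h)\ell(e)$.

Consider a surviving $x$–$y$ path that meets $B$, first at $u$ and last at $v$. Its successive vertices in $B$ form a path in $T-F'$, so $d(u,v)\le8$. The second group of cuts ensures $d(x,u)\le1$ and $d(v,y)\le1$. Hence $d(x,y)\le10$.

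Paths that avoid $B$ are handled by recursing on the components of $G-B$. There are $O(\log n)$ levels, which gives the stated probability.

**The flow-cut gap.** Linear programming duality provides lengths $\ell$ under which each source is at distance at least 1 from its sink, and for which $\sum_e\mathrm{cap}(e)\ell(e)$ equals the maximum total flow. With $\Delta=1/2$, the set $F$ is always a multicut, and its expected capacity is $O_H(\log^3n)$ times that flow. ∎
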